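# Time-Free Regret for Every Time-Scale-Invariant Class of Trading Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor trades $K$ assets with side information, and competes with a class of rules that hold one asset at a time. We assume that the class is closed under deleting and repeating rounds. Over $T$ rounds the minimax regret is $\ln\Gamma(T)$, where $\Gamma$ is the sequential growth function of the class. We show that the number of rounds can be replaced by the amount at stake. Consider the rules whose log-wealth exceeds the mean log-wealth of the assets by at most $n$, in games of any length with arbitrary positive returns. If the class has finite Littlestone dimension $d$, the minimax regret against these rules is $\ln\Gamma(n)\pm O(d\ln K)$. Otherwise it is exactly $n$. For finite $d$ we also obtain a block-by-block bound for switching between rules, and a summability test for the bounds attainable without knowledge of $n$. Up to $O(d\ln K)$ the test is always sufficient, and it is necessary for total classes, which include all classes of functions of the side information. Our strategies are defined through a value function, and we do not claim that they are efficient.

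## 1 Introduction

*Investor* plays against *Nature* in a market with $K\ge2$ assets. In each round Nature shows a context, Investor spreads his capital over the assets, and Nature reveals their returns. Investor starts with unit capital and is not told when the game will end. The *payoff* $\pi*\Lambda$ of his strategy $\pi$ on Nature's play $\Lambda$ is the logarithm of his final capital.

For two assets and no contexts, Koolen and De Rooij [10] found that the cost of competing with a switching strategy need not depend on the number of rounds. If the logprice passes through alternating highs and lows $z_0,\dots,z_m$, then their strategy collects all the rises, minus an overhead
$$\sum_{1\le i\le m}\ell\big(|z_i-z_{i-1}|\big)+O(m),$$
where $\ell$ is the negative logarithm of a suitable prior density. What the price does in between is irrelevant. Their method names each switch by the price at which it happens. It does not extend to rules that react to contexts, since such a rule may switch in every round. This leaves two questions. Which comparison classes admit a time-free bound? And what is the best bound for a given class?

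We answer both questions for all classes $\mathcal H$ of single-asset rules that are themselves free of a time scale, in the sense that they are closed under deleting and repeating rounds. The *gain* of a rule is its payoff minus the mean payoff of the $K$ assets. Let $\mathcal R(n)$ be the minimax regret against the rules in $\mathcal H$ whose gain is at most $n$, with no restriction on the duration of the game or on the (positive) returns. Let $\Gamma$ be the sequential growth function of $\mathcal H$, and let $d$ be its Littlestone dimension. Section 2 has the definitions. If $d=\infty$ then $\mathcal R(n)=n$, so no part of the gain can be guaranteed. If $d<\infty$, we prove for every integer $n\ge0$ that
$$\big|\mathcal R(n)-\ln\Gamma(n)\big|\;\le\;\kappa,\qquad\text{where}\quad\kappa:=d\,(2\ln K+23).\tag{1}$$

For comparison, the minimax regret over $T$ rounds is $\ln\Gamma(T)$. So a game of unlimited length with $n$ nats at stake is as hard as a game of $n$ rounds, class by class and with leading constant one. It follows that for finite $d$ we have $\mathcal R(n)=\nu\ln n+O(1)$, where $\nu\le d$ is an integer.

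Investor can do almost as well without knowing $n$. Let $1\le d<\infty$, let $R$ be nondecreasing, and set $\Gamma(-1):=0$. A single strategy has regret at most $R(n)+\kappa$ for all $n$ at once, provided that
$$\sum_{n\ge0}\big(\Gamma(n)-\Gamma(n-1)\big)\,e^{-R(n)}\;\le\;1.\tag{2}$$
Conversely, if $\mathcal H$ is total (its rules can handle every context), then regret $R$ can be guaranteed only if this sum is at most $e^{\kappa}$.

Finally, Investor can track a sequence of rules. Let $1\le d<\infty$, and let $e^{-\ell}$ be a positive nonincreasing density on $[0,\infty)$. There is a strategy whose regret against any $m$ rules from $\mathcal H$, used on consecutive blocks with gains $\Delta_1,\dots,\Delta_m$, is at most
$$\sum_{1\le i\le m}\big(\ln\Gamma(n_i)+\ell(n_i)+\kappa\big),\qquad n_i:=\max\{d,\lceil\Delta_i\rceil\}.\tag{3}$$
For $K=2$ and the two constant rules, this has the form of the bound in [10], with a larger constant per block.

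*Example 1.* Let $K=2$.

- The rules with at most $m$ constant blocks have $d=m$ and $\Gamma(n)=2\sum_{i<m}\binom{n-1}{i}$ for $n\ge1$. Hence $\mathcal R(n)=(m-1)\ln(n/m)+O(m)$ for $n\ge m$.
- Let the contexts lie in the unit ball of a Hilbert space, and consider linear rules that decide every round with margin $\gamma$. The Perceptron bound gives $d\le\gamma^{-2}$. Hence $\mathcal R(n)=O\big(\gamma^{-2}\ln(2+\gamma^2n)\big)$, however often these rules trade.
- Threshold rules on a real-valued context have $d=\infty$. Hence $\mathcal R(n)=n$. ◊

**Applications and Related Work.** We discuss three readings of the game, and then the origins of our tools.

*Trading.* Portfolio selection with side information goes back to Cover and Ordentlich [5], whose bounds grow with $T$. Time-free guarantees have been characterised exactly for a single sale by Dawid et al. [7], and for a single upcrossing by Koolen and Vovk [11]. In logarithmic units the criterion of [7] reads $\int_0^\infty e^{-R(h)}\,dh\le1$. Condition (2) is its counterpart for general classes, with $d\Gamma$ in place of $dh$.

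*Prediction and Compression.* Let the return of asset $j$ be the probability that forecaster $j$ assigned to the outcome. Regret is then excess code length, relative to the best rule for selecting a forecaster from the context. Our upper bounds also transfer to mixable losses [15]. Fixed Share [9] names its comparators by their switch times, and the experts of Ben-David, Pál and Shalev-Shwartz [3] are named by the times of at most $d$ mistakes. Each such time costs about $\ln T$. Liu, Attias and Roy [13] express the minimax log loss regret for a fixed horizon as a contextual Shtarkov sum [14]. Our main technical step bounds sums of this kind uniformly in the horizon.

*Hypothesis Testing.* If one forecaster is the null hypothesis, then Investor's capital relative to that forecaster is a test martingale. It collects the evidence from the best subgroup in $\mathcal H$, chosen in hindsight. The charge for this choice depends on the gain and not on the sample size.

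*Techniques.* The insight that jumps do not help Nature comes from [10]. We prove a dual form of it by the value function method for martingale inequalities [2]. Lemma 4 measures the excess growth of a diversified portfolio [8]. Chaining over copies of a learner that are trained on random subsamples is due to Alon et al. [1], who used it to obtain regret $O(\sqrt{dT})$ in classification. The new steps are a tax that stands in for the horizon, and an extrapolated chain in which $\ln\Gamma$ is paid exactly once.

**Outline.** Section 2 defines the game and collects facts about $\Gamma$. Section 3 proves the upper bound in (1) and the bound (3). Section 4 proves the lower bounds, the test (2) and the classification of rates.

## 2 Setting

We first describe the plays and the comparison classes, and then the two measures of complexity.

### 2.1 Plays and Schedules

Fix a set $X$ of contexts, and write $[K]=\{1,\dots,K\}$. In round $t$ Nature announces $x_t\in X$, Investor chooses a probability vector $p_t$ on $[K]$, and Nature announces returns $\rho_t\in(0,\infty)^K$. A *play* is a finite, possibly empty, sequence $\Lambda=(x_1,\rho_1)\cdots(x_T,\rho_T)$.

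We identify a rule with what it does. A *schedule* is a finite sequence $y=(x_1,b_1)\cdots(x_T,b_T)$ with $b_t\in[K]$. It *fits* $\Lambda$ if the two have the same sequence of contexts. We put
$$\pi*\Lambda:=\sum_t\ln\langle p_t,\rho_t\rangle,\qquad y*\Lambda:=\sum_t\ln\rho_t(b_t),\qquad\bar\Lambda:=\frac1K\sum_t\sum_j\ln\rho_t(j).$$
The *gain* of $y$ is $y*\Lambda-\bar\Lambda$, and the *regret* against $y$ is $y*\Lambda-\pi*\Lambda$.

**Definition 1.** A *class* is a set $\mathcal H$ of schedules that contains a nonempty schedule, and is closed under deleting an entry and under repeating an entry in place. It is *total* if for all $uv\in\mathcal H$ and $x\in X$ there is a $b$ with $u\,(x,b)\,v\in\mathcal H$.

For instance, any nonempty set of functions $X\to[K]$ yields a total class, which consists of the schedules that agree with one of the functions. The schedules with at most $m$ constant blocks also form a total class.

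For integers $n\ge0$ the *time-free minimax regret* is
$$\mathcal R(n):=\inf_\pi\,\sup\big\{y*\Lambda-\pi*\Lambda\;:\;\Lambda\text{ a play},\ y\in\mathcal H\text{ fits }\Lambda,\ y*\Lambda-\bar\Lambda\le n\big\}.$$
The empty play shows that $\mathcal R(n)\ge0$. The uniform portfolio has payoff at least $\bar\Lambda$ by the AM–GM inequality, so $\mathcal R(n)\le n$.

### 2.2 Dimension and Growth

For a schedule $\sigma$ let $\mathcal H_\sigma:=\{y:\sigma y\in\mathcal H\}$. This is a class if $\sigma\in\mathcal H$, and it is empty otherwise. Deleting entries from $\sigma$ can only enlarge it.

The *Littlestone dimension* [12, 6] is defined recursively. The empty set has dimension $-1$, and every class has dimension at least $0$. A class $\mathcal H$ has dimension at least $k+1$ if there are a context $x$ and assets $b\ne b'$ such that $\mathcal H_{(x,b)}$ and $\mathcal H_{(x,b')}$ both have dimension at least $k$. We write $d:=\dim\mathcal H$.

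A *learner* $A$ predicts the next label $A(\sigma,x)$ from the past $\sigma$ and the new context $x$. For $d<\infty$, the *standard learner* $A_{\mathcal H}$ predicts an asset $b$ that maximises $\dim\mathcal H_{\sigma(x,b)}$. Every mistake lowers the dimension, so it makes at most $d$ mistakes on each $y\in\mathcal H$.

A *tree* of depth $n$ assigns a context to each string over $[K]$ of length less than $n$. Each *node*, that is, each string of length at most $n$, then spells a schedule. The node is *realised* if this schedule lies in $\mathcal H$. The *growth function* $\Gamma(n)$ is the largest number of realised leaves in a tree of depth $n$. For set systems it is Bhaskar's thicket shatter function [4]. We write $\Gamma_\sigma$ for the growth function of $\mathcal H_\sigma$.

**Lemma 1.** *Every class satisfies*

1. $1\le\Gamma(n)\le\Gamma(n+1)\le K\,\Gamma(n)$;
2. $\sum_b\Gamma_{\sigma(x,b)}(n)\le\Gamma_\sigma(n+1)$;
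3. $\Gamma(N)\le\Gamma(n)\binom Nd\big/\binom nd\le\Gamma(n)\,(eN/n)^d$ *for integers* $\max\{1,d\}\le n\le N$.

*Proof.* A realised leaf can be extended by repeating its last entry, and the parent of a realised node is realised. This gives (1). For (2), join optimal trees under a root with context $x$.

For (3), take an optimal tree of depth $N$ and a set $I$ of $n$ levels. Contract the tree to depth $n$ by following the prediction of $A_{\mathcal H}$ at every level outside $I$. By closure under deletion, the realised leaves whose mistakes all lie in $I$ become distinct realised leaves of the contracted tree. Each realised leaf has at most $d$ mistakes. So for uniformly random $I$ it survives with probability at least $\binom nd/\binom Nd$. □

The next lemma records the classical role of $\Gamma$. Write $\Gamma(\infty):=\lim_n\Gamma(n)$.

**Lemma 2 (Known Horizon).** *The minimax regret against $\mathcal H$ on plays of at most $T$ rounds is $\ln\Gamma(T)$. If $\Gamma(\infty)<\infty$, some strategy has regret at most $\ln\Gamma(\infty)$ on all plays.*

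*Proof.* After $t$ rounds, keep an account of size $\Gamma_\sigma(T-t)\,e^{\sigma*\Lambda}/\Gamma(T)$ for each $\sigma$ that fits the play so far. By Lemma 1(2), each account can fund its $K$ successors. This also works for $T=\infty$.

Conversely, let Nature descend an optimal tree, paying returns $\rho(j)=(1-\eta)\mathbf 1\{j=o\}+\eta/K$ along the edge $o$. Investor's capital sums to one over the leaves, so it is at most $1/\Gamma(T)$ at some realised leaf. The schedule of that leaf has capital at least $(1-\eta)^T$. Let $\eta\to0$. □

In the absence of a horizon we use a discounted version of these accounts.

**Lemma 3.** *Let $1\le d<\infty$ and $0<\eta\le1$. There is a function $z_\eta\ge0$ on schedules, which vanishes outside $\mathcal H$, such that $z_\eta(\emptyset)=1$,*
$$\sum_bz_\eta\big(\sigma(x,b)\big)\le(1+\eta)\,z_\eta(\sigma)\qquad\text{for all }\sigma,x,$$
*and*
$$z_\eta(\sigma)\ge\frac{(\eta n/d)^d}{2\,\Gamma(n)}\qquad\text{for all }\sigma\in\mathcal H\text{ and integers }d\le n\le d/\eta.$$

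*Proof.* Let $N$ be geometric with $\Pr(N=i)=\eta(1+\eta)^{-i-1}$ for $i\ge0$, so that $\mathbb E\binom Nd=\eta^{-d}$. By Lemma 1(1) and 1(3),
$$\mathbb E\,\Gamma(N)\le\Gamma(n)\Big(1+\eta^{-d}\big/\tbinom nd\Big)\le2\,\Gamma(n)\Big(\frac d{\eta n}\Big)^d.$$
Put $z_\eta(\sigma):=\mathbb E\,\Gamma_\sigma(N)/\mathbb E\,\Gamma(N)$. The first inequality of the lemma follows from Lemma 1(2), and the second from $\Gamma_\sigma\ge1$. □

## 3 Payoff Bound

We proceed in four steps. Section 3.1 shows that it suffices to consider markets driven by nearly fair coins. Section 3.2 shows that, in such markets, a small tax on the comparator's gain acts as a discount on elapsed variance. Section 3.3 uses the discount to control all comparators at once. Section 3.4 derives the bounds.

### 3.1 Nature Tosses Coins

Let $\psi(\omega):=\ln\big(2\cosh(\omega/2)\big)$. The *coin with log-odds $\omega$* is the distribution $P_\omega(\xi):=e^{\xi\omega/2-\psi(\omega)}$ on $\xi\in\{-1,+1\}$. We have $\psi''\le1/4$ everywhere, and $\psi''\ge1/5$ on $[-\frac12,\frac12]$.

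A *coin market* is a finite binary tree in which each internal node carries a context and log-odds $\omega_1,\dots,\omega_K\in[-\frac12,\frac12]$. Along the edge $\xi$ out of that node, asset $j$ returns $P_{\omega_j}(\xi)$. Each leaf is thus a play. The *spread* of an internal node is $r:=\max_j\omega_j-\min_j\omega_j\le1$.

A *claim* is a function $F$ from plays to $[0,\infty)$. We call it *regular* if it is nondecreasing and positively homogeneous of degree one in the return vector of each round, and if always
$$F\big(\Lambda\,(x,\rho\rho')\,\Lambda'\big)\le F\big(\Lambda\,(x,\rho)(x,\rho')\,\Lambda'\big),\qquad F\big(\Lambda\,(x,\mathbf 1)\,\Lambda'\big)\le F(\Lambda\Lambda').\tag{4}$$
Here vectors are multiplied coordinatewise.

**Theorem 1 (Coins Suffice).** *Let $F$ be a regular claim whose sum over the leaves of every coin market is at most $1$. Then some strategy satisfies $e^{\pi*\Lambda}\ge F(\Lambda)$ for all plays $\Lambda$.*

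*Proof.* Let $V(\Lambda)$ be the supremum, over coin markets, of $\sum_{\text{leaves }\Lambda'}F(\Lambda\Lambda')$. Then $V(\emptyset)\le1$, and the market with a single node shows that $V\ge F$. We maintain $e^{\pi*\Lambda}\ge V(\Lambda)$ by induction on the number of rounds.

Suppose that this holds for $\Lambda$, and that Nature announces $x$. Put $f(\rho):=V(\Lambda\,(x,\rho))$. By (4), $f(\mathbf 1)\le V(\Lambda)<\infty$. The function $f$ is nondecreasing and homogeneous, so
$$f(\rho)\min_j\rho'(j)\le f(\rho\rho')\le f(\rho)\max_j\rho'(j).$$
Hence $f$ is finite and continuous.

For $a\in[-\frac15,\frac15]^K$, the return vectors $(\mathbf 1\pm a)/2$ form a legal step of a coin market. Joining two markets under this step, with context $x$, and then applying (4), we find
$$f(\rho)\ge\sum_{\xi=\pm1}V\Big(\Lambda\,(x,\rho)\big(x,\tfrac{\mathbf 1+\xi a}2\big)\Big)\ge\tfrac12f(\rho+\rho a)+\tfrac12f(\rho-\rho a).$$
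It follows that $f$ is concave. Otherwise, on some segment, $f$ minus its chord would have a negative minimum, and the last minimiser would violate this inequality.

Let $g$ be a supergradient of $f$ at $\mathbf 1$. Homogeneity gives $\langle g,\mathbf 1\rangle=f(\mathbf 1)$, so $f(\rho)\le\langle g,\rho\rangle$ for all $\rho$. Since $f\ge0$, also $g\ge0$. Investor plays $p=g/f(\mathbf 1)$, or any $p$ if $f(\mathbf 1)=0$. Then $V(\Lambda\,(x,\rho))\le V(\Lambda)\langle p,\rho\rangle$ for every $\rho$. □

### 3.2 Taxing the Comparator

Let $\mathcal B$ be a countable set of *labels*. Each label $\beta$ specifies an asset $b(\beta)$ and a *tax rate* $\alpha(\beta)\in(0,1]$. We abbreviate
$$\varepsilon(\beta):=\frac{\alpha(\beta)}{20K}\le\frac1{40}.$$
A *labelled sequence* $y=(x_1,\beta_1)\cdots(x_T,\beta_T)$ that fits $\Lambda$ has *taxed payoff*
$$y\circ\Lambda:=\sum_t\Big(\big(1-\alpha(\beta_t)\big)\ln\rho_t\big(b(\beta_t)\big)+\frac{\alpha(\beta_t)}K\sum_j\ln\rho_t(j)\Big).$$
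On a stretch of rounds with constant rate $\alpha$, this is the payoff minus $\alpha$ times the gain.

At a node of a coin market, let $q_\beta$ denote the coin with log-odds
$$\big(1-\alpha(\beta)\big)\,\omega_{b(\beta)}+\frac{\alpha(\beta)}K\sum_j\omega_j.$$
The log-odds of any two such coins differ by at most the spread.

**Lemma 4.** *At a node with spread $r$, the taxed payoff of label $\beta$ along the edge $\xi$ is at most $\ln q_\beta(\xi)-\varepsilon(\beta)r^2$.*

*Proof.* Write $\alpha=\alpha(\beta)$. Let $J$ equal $b(\beta)$ with probability $1-\alpha$, and let it be uniform on $[K]$ otherwise. The taxed payoff is $\xi\,\mathbb E\omega_J/2-\mathbb E\psi(\omega_J)$. Since $\psi''\ge1/5$, we have $\mathbb E\psi(\omega_J)\ge\psi(\mathbb E\omega_J)+\operatorname{Var}(\omega_J)/10$. The largest and the smallest log-odds each have probability at least $\alpha/K$, so $\operatorname{Var}(\omega_J)\ge\alpha r^2/(2K)$. □

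### 3.3 Chaining by Extrapolation

The next theorem turns a learner, together with a family of discounted codes, into a trading strategy.

**Theorem 2 (Taxed Payoff).** *Let $\mathcal G$ be a set of labelled sequences that is closed under deletion and repetition. Let $C,m:\mathcal G\to[0,\infty)$ be functions that neither operation increases. Suppose that a learner $A$ with values in $\mathcal B$, and nonnegative functions $Z_0,Z_1,\dots$ on labelled sequences, satisfy the following for all $k\ge0$.*

1. *$A$ makes at most $m(y)$ mistakes on each $y\in\mathcal G$.*
2. *$Z_k(\emptyset)\le1$, and $\sum_\beta Z_k\big(\sigma(x,\beta)\big)\le\big(1+4^{-k}\varepsilon(A(\sigma,x))\big)Z_k(\sigma)$ for all $\sigma$ and $x$.*
3. *$Z_k(y)\ge e^{-C(y)}4^{-k\,m(y)}$ for each $y\in\mathcal G$.*

*Then there is a strategy such that, whenever $y\in\mathcal G$ fits $\Lambda$,*
$$\pi*\Lambda\;\ge\;y\circ\Lambda-C(y)-\tfrac72\,m(y)-\ln8.$$

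*Proof.* Let $F(\Lambda)$ be the supremum of $\frac18\exp\big(y\circ\Lambda-C(y)-\frac72m(y)\big)$ over the $y\in\mathcal G$ that fit $\Lambda$, or zero if there are none. This is finite, since it is at most $\prod_t\max_j\rho_t(j)$. Each term of the supremum is nondecreasing and homogeneous in each return vector. The two inequalities in (4) follow by repeating, respectively deleting, an entry of $y$. So $F$ is regular. By Theorem 1 it remains to fix a coin market and show that $F$ sums to at most one over its leaves.

*Step 1: nested copies of the learner.* Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. All expectations below are over these variables. Fix a leaf $\Lambda$, with contexts $x_t$, spreads $r_t$ and edges $\xi_t$. Fix also a $y\in\mathcal G$ that fits it, with labels $\beta_t$, and write $C=C(y)$ and $m=m(y)$.

Round $t$ is *shown* to copy $k$ if $U_t\le s_{k,t}:=\min\{1,4^kr_t^2\}$. Let $a^k_t$ be the prediction of $A$ for $x_t$, given the entries of $y$ that were shown to copy $k$ before round $t$. Copy $k$ *plays* $\beta^k_t:=\beta_t$ if round $t$ is shown to it, and $\beta^k_t:=a^k_t$ otherwise. With each coin taken at the node of round $t$, define
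$$g:=\sum_t\ln q_{\beta_t}(\xi_t),\qquad D:=\sum_t\varepsilon(\beta_t)\,r_t^2,$$
$$g_k:=\sum_t\ln q_{\beta^k_t}(\xi_t),\qquad D_k:=\sum_t\varepsilon(a^k_t)\,r_t^2,\qquad N_k:=\sum_tr_t^2\,\mathbf 1\{\beta^k_t\ne\beta^{k-1}_t\},$$
the last for $k\ge1$. By Lemma 4, $y\circ\Lambda\le g-D$. For large $k$ we have $g_k=g$, because all rounds with $r_t>0$ are then shown, and in the remaining rounds all coins coincide.

The entries shown to copy $k$ form a subsequence of $y$, so $A$ makes at most $m$ mistakes on them. Since $a^k_t$ is independent of $U_t$,
$$\mathbb E\sum_ts_{k,t}\,\mathbf 1\{a^k_t\ne\beta_t\}\le m.$$
If $\beta^k_t\ne\beta_t$, then $a^k_t\ne\beta_t$ and $s_{k,t}<1$, so that $r_t^2=4^{-k}s_{k,t}$. We apply this to copies $k$ and $k-1$ to bound $N_k$. To bound $D_k$ we use $r_t^2\le s_{k,t}$ and $\varepsilon\le1/40$. This gives
$$\mathbb EN_k\le5\cdot4^{-k}m,\qquad\mathbb ED_k\le D+m/40.\tag{5}$$

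*Step 2: a potential for each level.* Put $Y_0:=g_0-D_0$, and for $k\ge1$
$$Y_k:=2^kg_k-(2^k-1)\,g_{k-1}-4^kN_k/8-D_k.$$
Every round that is shown to copy $k-1$ is also shown to copy $k$. So, given the $U_t$ and the path, $Y_k$ depends on $y$ only through the entries shown to copy $k$. The same formula therefore defines $Y_k(\sigma)$ at any node $v$, for any labelling $\sigma$ of the rounds shown to copy $k$ on the way to $v$. Let
$$M_k(v):=\mathbb E\sum_\sigma Z_k(\sigma)\,e^{Y_k(\sigma)},$$
where the sum runs over all such labellings. This quantity does not depend on $y$. We claim that
$$\sum_{\text{leaves }v}M_k(v)\le1.\tag{6}$$

For $L\ge0$ and $|\omega-\omega'|\le r$, the bound $\psi''\le1/4$ gives
$$\ln\sum_\xi P_\omega(\xi)^{1+L}P_{\omega'}(\xi)^{-L}=\psi\big(\omega+L(\omega-\omega')\big)+L\psi(\omega')-(1+L)\psi(\omega)\le\frac{L(L+1)r^2}8.$$
Take $L=2^k-1$. The left side vanishes when the two copies play the same label. Otherwise it is at most $4^kr^2/8$, which the term $4^kN_k/8$ pays for.

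Now consider a node with context $x$ and spread $r$, and a term $\sigma$ of its sum. Write $a=A(\sigma,x)$. Once the next $U_t$ and the next shown label (if any) are fixed, the labels played by the copies are determined. By the last display, the values of $e^{Y_k}$ at the two children then add up to at most $e^{Y_k(\sigma)-\varepsilon(a)r^2}$.

If the round is not shown to copy $k$, the weight $Z_k(\sigma)$ is unchanged. It is shown with probability at most $4^kr^2$, and then by condition 2 the new weights add up to at most $(1+4^{-k}\varepsilon(a))Z_k(\sigma)$. In expectation, the term is thus multiplied by at most
$$e^{-\varepsilon(a)r^2}\big(1+\varepsilon(a)r^2\big)\le1.$$
So $M_k$ at a node is at least its sum over the two children. At the root it equals $Z_k(\emptyset)\le1$. This proves (6).

*Step 3: climbing the chain.* Let $S:=\sum_{k\ge0}2^{-k-1}M_k$. By (6), $S$ sums to at most one over the leaves. Return to the leaf $\Lambda$ and the sequence $y$ of Step 1. In $M_k(\Lambda)$, keep only the term $\sigma$ that agrees with $y$. It is a subsequence of $y$, so $Z_k(\sigma)\ge e^{-C}4^{-km}$. Jensen's inequality gives
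$$\mathbb EY_k\le\ln\big(2^{k+1}S(\Lambda)\big)+C+km\ln4.$$
Put $u_k:=\mathbb Eg_k-D-m/40-C-\ln\big(2S(\Lambda)\big)$. By (5) we have $u_0\le0$, and for $k\ge1$
$$2^ku_k-(2^k-1)\,u_{k-1}\le k\ln2+km\ln4+\tfrac58m.$$
The cost $C$ has cancelled, because the two coefficients on the left add up to one. Dividing by $2^k$ and iterating, we obtain for all $k$
$$u_k\le\sum_{j\ge1}2^{-j}\big(j\ln2+jm\ln4+\tfrac58m\big)=\ln4+\big(\ln16+\tfrac58\big)m.$$
Take $k$ so large that $g_k=g$. Since $\ln16+\frac58+\frac1{40}<\frac72$,
$$y\circ\Lambda\le g-D\le\ln\big(8S(\Lambda)\big)+C+\tfrac72m.$$
As $y$ was arbitrary, $F\le S$ on every leaf. □

### 3.4 Bounds for One Rule and for Many

We first apply Theorem 2 with a single tax rate.

**Theorem 3 (Payoff Bound).** *Let $\mathcal H$ be a class with $d<\infty$, and let $n\ge0$ be an integer. There is a strategy such that, whenever $y\in\mathcal H$ fits $\Lambda$ and has gain at most $n$,*
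$$\pi*\Lambda\;\ge\;y*\Lambda-\ln\Gamma(n)-d\,(\ln K+11).$$

*Proof.* If $d=0$, follow $A_{\mathcal H}$, which makes no mistakes. If $n<d$, use the uniform portfolio.

Otherwise let the labels be the assets, each with tax rate $d/n$, so that $\varepsilon=d/(20Kn)$. Take $\mathcal G=\mathcal H$, $A=A_{\mathcal H}$ and $Z_k=z_{4^{-k}\varepsilon}$. By Lemma 3, Theorem 2 applies with the constants
$$m=d,\qquad C=\ln\big(2\Gamma(n)\big)+d\ln(20K).$$
The tax on a gain of at most $n$ is at most $d$. So the regret is at most $\ln\Gamma(n)+d\big(\ln K+\ln20+\frac92\big)+\ln16$, and $\ln20+\frac92+\ln16<11$. □

To track several rules, we let each block choose its own rate.

**Theorem 4 (Switching Between Rules).** *Let $\mathcal H$ be a class with $1\le d<\infty$. Let $\mu$ be a positive nonincreasing probability density on $[0,\infty)$, and let $\ell=-\ln\mu$. There is a strategy with the following property. Suppose that $y=y_1\cdots y_m$ fits $\Lambda$, where each $y_i$ is a nonempty member of $\mathcal H$. Let $\Delta_i$ be the gain of $y_i$ on its own rounds, and let $n_i=\max\{d,\lceil\Delta_i\rceil\}$. Then*
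$$\pi*\Lambda\;\ge\;y*\Lambda-\sum_{1\le i\le m}\big(\ln\Gamma(n_i)+\ell(n_i)+\kappa\big).$$

*Proof.* A label is now a triple $(b,i,j)$ of an asset, a block number $i\ge1$ and a scale $j\ge0$. Its tax rate is $2^{-j}$, and we write $\varepsilon_j=2^{-j}/(20K)$. Let $\mathcal G$ consist of the labelled sequences in which the block numbers never decrease, the scale is constant within each block, and each block spells a schedule in $\mathcal H$. Put
$$w_j:=\int_{2^{j-2}d}^{2^{j-1}d}\mu(h)\,dh,\qquad\text{so that}\quad\sum_jw_j\le1.$$

Consider a nonempty $\sigma\in\mathcal G$ with blocks $\sigma_1,\dots,\sigma_p$, block numbers $i_1<\dots<i_p$ and scales $j_1,\dots,j_p$. The learner predicts $\big(A_{\mathcal H}(\sigma_p,x),i_p,j_p\big)$, and on other inputs it is arbitrary. It makes at most $d+1$ mistakes per block. With $\eta_l:=4^{-k}\varepsilon_{j_l}/2$, define
$$Z_k(\sigma):=2^{-i_p-1}\prod_{l\le p}w_{j_l}\,z_{\eta_l}(\sigma_l)\;\prod_{l<p}\frac{\eta_l}2.$$
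Let $Z_k(\emptyset)=1$, and let $Z_k$ vanish outside $\mathcal G$.

We check condition 2. By Lemma 3, the labels that continue the last block contribute at most $(1+\eta_p)Z_k(\sigma)$. The labels that open a new block contribute at most
$$Z_k(\sigma)\cdot\frac{\eta_p}2\cdot\sum_{i>i_p}2^{i_p-i}\cdot\sum_j2w_j\le\eta_pZ_k(\sigma).$$
The total factor is at most $1+2\eta_p=1+4^{-k}\varepsilon_{j_p}$, as required. In the same way, the successors of the empty sequence have total weight at most one.

By Lemma 3 with $n=2^{j_l}d$, condition 3 holds with mistake bound $(d+1)p$ and
$$C(\sigma):=i_p\ln2+\sum_{l\le p}\ln\frac{8\,\Gamma(2^{j_l}d)\,(40K)^d}{w_{j_l}\,\varepsilon_{j_l}}.$$
Both are zero for the empty sequence. All summands are nonnegative, so neither quantity increases under deletion or repetition. Thus Theorem 2 applies.

Give $y_i$ the block number $i$ and the least scale $j$ with $2^jd\ge n_i$. Then $2^jd\le2n_i$. The tax on this block is at most $d$. Moreover, $w_j\varepsilon_j\ge\mu(n_i)/(80K)$, and $\Gamma(2^jd)\le(2e)^d\,\Gamma(n_i)$ by Lemma 1. Even if we charge the term $\ln8$ of Theorem 2 to every block, block $i$ costs at most
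$$\ln\Gamma(n_i)+\ell(n_i)+d\big(\ln(80eK)+\tfrac92\big)+\ln(10240K)+\tfrac72.$$
Since $d\ge1$, the terms after $\ell(n_i)$ add up to at most $\kappa$. □

## 4 Optimality

We build a market on which regret $\ln\Gamma$ is unavoidable. We then draw the consequences for known and for unknown gain, and classify the possible rates.

### 4.1 A Hard Market

Let $R:\{0,1,\dots\}\to(-\infty,\infty]$ be nondecreasing. A strategy *guarantees* $R$ if, for every $n$, its regret is at most $R(n)$ against every fitting $y\in\mathcal H$ with gain at most $n$.

Fix a tree of finite or infinite depth. Call a node *marked* if it is the root, or if it is realised and its last entry is a mistake of $A_{\mathcal H}$. Put $n_v:=0$ for the root, and $n_v:=2K(t+d)$ for a marked node $v$ at depth $t\ge1$.

**Lemma 5.** *Let $1\le d<\infty$. If some strategy guarantees $R$, then $\sum_{v\text{ marked}}e^{-R(n_v)}\le7^d$.*

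*Proof.* Nature descends the tree. In round $t$, let $a$ be the prediction of $A_{\mathcal H}$ at the current node, and define
$$\eta_t:=\frac12\Big(\frac d{t+d}\Big)^2,\qquad Q(o):=(1-\eta_t)\mathbf 1\{o=a\}+\frac{\eta_t}K.$$
Along the edge $o\in[K]$, asset $j$ returns $\frac12\big(\mathbf 1\{j=o\}+Q(o)\big)$.

For each $j$ these returns sum to one over $o$. Hence Investor's capital at a node equals its sum over the children. The marked nodes with a given number of mistakes form an antichain. So his capital sums to at most $d+1$ over all marked nodes.

Let $v$ be a marked node at depth $t\ge1$. In round $s$ its schedule earns at least $1-\eta_s/2\ge e^{-\eta_s}$ if $A_{\mathcal H}$ is right, and at least $1/2$ otherwise. Since $\sum_s\eta_s\le d/2$, its final capital is at least $(2\sqrt e)^{-d}$.

Its gain in a round is at most $\ln\big(1+1/Q(o)\big)$. This is at most $\ln3$ if $A_{\mathcal H}$ is right. Otherwise it is at most
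$$\ln\big(1+2K(1+t/d)^2\big)\le\ln(1+2K)+2t/d.$$
The total gain is therefore at most $(2+\ln3)\,t+d\ln(1+2K)\le n_v$.

So Investor has at least $(2\sqrt e)^{-d}e^{-R(n_v)}$ at $v$, and the same holds at the root. Finally, $(d+1)(2\sqrt e)^d\le7^d$. □

Next we count marked nodes. Put $t(n):=\max\{0,\lfloor n/(2K)\rfloor-d\}$.

**Lemma 6.** *Let $1\le d<\infty$. Suppose that the tree has at least $\Gamma(\lceil t(n)/4\rceil)$ realised nodes at depth $t(n)$. Then at least $(16eK^2)^{-d}\,\Gamma(n)$ marked nodes have $n_v\le n$.*

*Proof.* Write $t=t(n)$ and $t'=\lceil t/4\rceil$. A realised node at depth $t$ is recovered from its longest marked prefix by following $A_{\mathcal H}$. So there are at least $\Gamma(t')$ marked nodes of depth at most $t$, and they all have $n_v\le n$. Moreover $n<2K(t+d+1)\le16K(t'+d)$. By Lemma 1,
$$\Gamma(n)\le(16eK)^d\,\Gamma(t'+d)\le(16eK^2)^d\,\Gamma(t').\qquad\square$$

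### 4.2 Known and Unknown Gain

**Theorem 5 (Minimax Regret).** *Let $\mathcal H$ be a class and let $n\ge0$ be an integer. If $d<\infty$, then*
$$\ln\Gamma(n)-d\,(2\ln K+6)\;\le\;\mathcal R(n)\;\le\;\ln\Gamma(n)+d\,(\ln K+11).$$
*If $d=\infty$, then $\mathcal R(n)=n$.*

*Proof.* Let $d<\infty$. The upper bound is Theorem 3. If $d=0$, then $\Gamma\equiv1$ and the lower bound is trivial. Otherwise suppose that some strategy has regret at most $R_0$ for all gains up to $n$. It guarantees the function that equals $R_0$ up to $n$ and is infinite beyond. Apply Lemmas 5 and 6 to an optimal tree of depth $t(n)$. This gives $\Gamma(n)e^{-R_0}\le(112eK^2)^d$, and $\ln(112e)<6$.

Now let $d=\infty$. Fix $T\ge1$ and put $\theta=n/T$. Nature builds a schedule $\sigma$, keeping $\dim\mathcal H_\sigma$ at least as large as the number of remaining rounds. In each round she shows a context for which two different assets would preserve this invariant. Of these two, the one in which Investor holds less returns $e^\theta$ and is appended to $\sigma$. The other returns $e^{-\theta}$, and all remaining assets return $1$.

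Investor's capital grows by a factor of at most $\cosh\theta\le e^{\theta^2/2}$ per round. After $T$ rounds we have $\bar\Lambda=0$ and $\sigma*\Lambda=n$. So $\mathcal R(n)\ge n-n^2/(2T)$ for every $T$. □

**Theorem 6 (Summability Test).** *Let $\mathcal H$ be a class with $1\le d<\infty$. For nondecreasing $R$, let $\Sigma(R)$ be the sum in (2).*

1. *If $\Sigma(R)\le1$, then some strategy guarantees $R+\kappa$.*
2. *If $\mathcal H$ is total and some strategy guarantees $R$, then $\Sigma(R+\kappa)\le1$.*

*Proof.* For the first part, put $c_n:=e^{-R(n)}-e^{-R(n+1)}$ and $c_\infty:=\lim_ne^{-R(n)}$. Exchanging the order of summation gives
$$\sum_{0\le n\le\infty}c_n\Gamma(n)=\Sigma(R)\le1,$$
with the convention $0\cdot\infty=0$. For each finite $n$, give capital $c_n\Gamma(n)$ to the strategy of Theorem 3. If $c_\infty>0$, give $c_\infty\Gamma(\infty)$ to the strategy of Lemma 2. Invest any remainder arbitrarily. If $y$ has gain at most $n$, the accounts with index at least $n$ together hold at least
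$$\sum_{n\le n'\le\infty}c_{n'}\,e^{y*\Lambda-\kappa}=e^{y*\Lambda-R(n)-\kappa}.$$

For the second part, let $\mathcal T_j$ be an optimal tree of depth $2^j$. Build an infinite tree by starting with $\mathcal T_0$, attaching $\mathcal T_1$ to every leaf, then attaching $\mathcal T_2$ to every new leaf, and so on.

Take a realised leaf of $\mathcal T_j$. By totality we can descend the earlier layers one context at a time, inserting each context in front of the schedule of that leaf while staying in $\mathcal H$. So at least $\Gamma(2^j)$ nodes are realised at depth $2^{j+1}-1$. Totality also gives every realised node a realised child.

For $t\ge1$, the largest $j$ with $2^{j+1}-1\le t$ satisfies $2^j\ge\lceil t/4\rceil$. Hence Lemma 6 applies to this tree for all $n$ simultaneously. Since $e^{-R}$ is nonincreasing, summation by parts gives
$$\sum_{v\text{ marked}}e^{-R(n_v)}\ge(16eK^2)^{-d}\,\Sigma(R).$$
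By Lemma 5, $\Sigma(R)\le(112eK^2)^d\le e^\kappa$. □

*Example 2.* Let $\varphi$ be a nonincreasing positive function on the positive integers with $\sum_i\varphi(i)\le1$. Then $R(n)=-\ln\varphi(\Gamma(n))$ passes the test. In particular, for $1\le d<\infty$ a single strategy guarantees
$$\ln\Gamma(n)+2\ln\big(1+\ln\Gamma(n)\big)+\ln2+\kappa.$$
On the other hand, $\sum_n\big(\Gamma(n)-\Gamma(n-1)\big)/\Gamma(n)$ diverges whenever $\Gamma$ is unbounded. For a total class with unbounded $\Gamma$, no strategy therefore guarantees $\ln\Gamma(n)+O(1)$. ◊

### 4.3 The Possible Rates

For set systems, the exponent of growth of $\Gamma$ is known to be an integer [4]. We include a proof of the form of this fact that we need for our classes.

**Lemma 7.** *If $d<\infty$, then $\Gamma(n)=\Theta(n^\nu)$ for an integer $0\le\nu\le d$.*

*Proof.* Fix $N\ge1$. Every class has a *$(0,N)$-comb*, and the empty set has no combs. A class $\mathcal H$ has an *$(h+1,N)$-comb* if there are entries $e_1,\dots,e_N$ and $e'_1,\dots,e'_N$ with the following properties. Each $e'_i$ has the same context as $e_i$ but a different asset, and each $\mathcal H_{e_1\cdots e_{i-1}e'_i}$ has an $(h,N)$-comb. Combs pass to larger classes. By Lemma 1(1–2) and induction on $h$, an $(h,N)$-comb forces $\Gamma(hN)\ge N^h$.

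Put $c_{-1}=0$ and $c_k=1+K(N+1)c_{k-1}$. We claim that dimension at most $k$ and the absence of an $(h,N)$-comb imply $\Gamma(n)\le c_kn^{h-1}$ for all $n\ge1$. The cases $k=-1$ and $h=0$ concern only the empty set.

For the induction on $k$, follow the predictions of the standard learner down a tree of depth $n$. Every other leaf lies below one of at most $Kn$ nodes $\sigma$ that branch off this path. Each such $\mathcal H_\sigma$ has dimension at most $k-1$ and has no $(h,N)$-comb. Fewer than $N$ levels contain such a $\sigma$ for which $\mathcal H_\sigma$ has an $(h-1,N)$-comb, since otherwise deleting the other levels would exhibit an $(h,N)$-comb. Hence
$$\Gamma(n)\le1+KNc_{k-1}n^{h-1}+Kn\,c_{k-1}n^{h-2}\le c_kn^{h-1}.$$

Let $\nu$ be the largest $h$ such that $\mathcal H$ has an $(h,N)$-comb for every $N$. Lemma 1(3) gives $\Gamma(n)=O(n^d)$, so $\nu\le d$. The two bounds above now give the result. □

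Combining this with Theorem 5 yields the classification.

**Corollary 1 (Three Rates).** *For every class, exactly one of the following holds.*

1. *$\mathcal R$ is bounded.*
2. *$\mathcal R(n)=\nu\ln n+O(1)$ as $n\to\infty$, for an integer $1\le\nu\le d<\infty$.*
3. *$d=\infty$, and $\mathcal R(n)=n$ for all $n$.*

## 5 Conclusion

The time-free guarantee of Koolen and De Rooij is an instance of a general principle. For classes of single-asset rules that are closed under deletion and repetition, a nontrivial time-free bound exists exactly when the Littlestone dimension is finite. Up to $O(d\ln K)$, the optimal bound is the classical one with the gain substituted for the horizon. Its dependence on the gain survives when the gain is unknown, at the price described by the summability test, and when the rule changes between blocks.

Three problems remain open. Our strategy takes a supergradient of a value function, and it would be useful to know which classes allow an implementation as fast as that of [10]. The additive term $O(d\ln K)$ has not been optimised. Finally, we have not treated rules that hold a context-dependent mixture of assets.
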